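# Almost Global Stability of a Discrete-time Rigid Body Pose Estimator via a Strict Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of the discrete-time variational pose estimator of Bhatt, Sukumar and Sanyal is derived from a single descent inequality. The velocity error is measured from its quasi-steady value, which turns the error energy into a strict Lyapunov function for the exact estimator. The descent inequality gives convergence, and its quadratic part shows that the unwanted equilibria attract only a null set. No invariance principle, stable manifold theorem or truncated exponential is used. The original theorem is false if its smallness assumptions are left out, as two short examples show. It is proved here with those assumptions made explicit, together with an exponential rate and a domain of attraction of full measure.

**Keywords** Pose estimation · Discrete-time Lyapunov methods · Almost global stability

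## 1 Introduction

A vehicle without external positioning must recover its attitude and position, together called its pose, from onboard optical and inertial sensors. Its initial estimate may be poor, so an estimator should converge from almost every initial error. Since estimators run on sampled data, this guarantee is needed in discrete time.

Izadi and Sanyal obtained continuous-time attitude and pose estimators from the Lagrange–d'Alembert principle [4, 5]. Almost globally convergent discrete-time attitude observers appear in [1, 2]. The closest work is that of Bhatt, Sukumar and Sanyal [3], whose Theorem 2 asserts that a discrete-time variational pose estimator is asymptotically stable, with a domain of attraction that is dense and open in $\mathrm{SE}(3)\times\mathbb R^6$. Their proof replaces $\exp(u^\times)$ by $I+u^\times$, where $u$ is the attitude correction in one step, and obtains a semidefinite energy decrease. It then applies LaSalle's principle to the time-varying error dynamics, identifies the invariant set, and infers density from the Morse property of the potential.

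In this paper, those steps are replaced by one strict inequality. Some care with the statement is needed. As printed, the theorem restricts neither the step size nor the motion, and in that form it is false (Section 6). The authors of [3] note that their approximation requires a small step. We assume a small step and a bounded motion, and prove the following for the exact estimator.

- The zero error is exponentially stable.
- From a dense open subset of all of $\mathrm{SE}(3)\times\mathbb R^6$, every solution converges on which $u$ stays small, as the approximation in [3] presupposes.
- No condition along the solution is needed on an explicit region, which exhausts the state space as the step size tends to zero.

We make no claim about solutions that start outside this region and also make large attitude corrections. There the implicit estimator need not even have a unique solution.

The ideas have precedents. Our Lyapunov function is of the composite type used for singular perturbations [6, Ch. 11], and the quasi-steady regime of momentum iterations is studied in [7]. Evaluating a quadratic form on the difference of two orbits is the cone method of hyperbolic dynamics [11]. Pulling back a local null set is standard in saddle avoidance [8, 10]. The non-autonomous theorem of [10] requires a common invariant splitting, which we do not need.

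Section 2 recalls the estimator, and Section 3 gives its exact error kinematics. The descent inequality is proved in Section 4 and the theorem in Section 5. Section 6 contains the examples, and Section 7 concludes.

## 2 Notation and Problem Formulation

### 2.1 Notation and preliminaries

For $a\in\mathbb R^3$, let $a^\times$ be the matrix of $b\mapsto a\times b$, and let $\operatorname{vex}$ invert $a\mapsto a^\times$. The step size is $h\le1$, and the gains $m,l,k_p,\kappa$ are positive with $l\ne m$. A *null set* is a set of measure zero. We use the fact that the zero set of a real-analytic function on a connected manifold is null, unless the function vanishes identically [9]. Numbered items of [3] refer to its arXiv version.

### 2.2 Measurements and estimator

The pose $(R_i,b_i)$ and the body velocity $\xi_i=(\Omega_i,\nu_i)$ satisfy

$$
R_{i+1}=R_i\exp(A_i^\times),\quad A_i=\tfrac h2(\Omega_i+\Omega_{i+1}),\qquad b_{i+1}=b_i+\tfrac h2R_{i+1}(\nu_i+\nu_{i+1}). \tag{1}
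$$

As in the stability analysis of [3], the measurements are noise-free and the observed directions and beacons are fixed. Let $D$ be the matrix of inertial directions, $W$ the positive diagonal weight matrix, and $\bar p$ the centroid of the beacons. Put $K=DWD^{\mathrm T}$ and $c_i=\bar p-b_i$. The sensors provide $\xi_i$, $L_i=R_i^{\mathrm T}D$ and $\bar a_i=R_i^{\mathrm T}c_i$.

The estimates $\hat R_i,\hat b_i,\hat\xi_i$ also obey (1). Their errors are

$$
Q_i=R_i\hat R_i^{\mathrm T},\qquad y_i=\bar p-\hat R_i\bar a_i-\hat b_i,\qquad \varphi_i=(\omega_i,v_i)=\xi_i-\hat\xi_i .
$$

The pose error in $\mathrm{SE}(3)$ has rotation $Q_i$ and translation $b_i-Q_i\hat b_i=\bar p+Q_i(y_i-\bar p)$. We therefore identify it with $q_i=(Q_i,y_i)$, and the identity with $q^*=(I,0)$.

With $\Gamma_i=DWL_i^{\mathrm T}=KR_i$, the estimator of [3, (44)–(45)] is

$$
(m+l)\varphi_{i+1}=(m-l)\varphi_i-hZ_i,\qquad
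Z_i=\begin{bmatrix}-k_p\operatorname{vex}(\Gamma_i^{\mathrm T}\hat R_i-\hat R_i^{\mathrm T}\Gamma_i)+\kappa\,\bar a_i\times\hat R_i^{\mathrm T}(y_i+y_{i+1})\\ \kappa\,\hat R_{i+1}^{\mathrm T}(y_i+y_{i+1})\end{bmatrix}. \tag{2}
$$

It arises from the variational filter $\varphi_{i+2}+\varphi_{i+1}=F^{-1}[\varphi_{i+1}+\varphi_i-\frac h{2m}(Z_i'+\eta_{i+1})]$, where $F$ is a rotation and $Z_i'$ a forcing term. The dissipation $\eta_{i+1}$ prescribed in [3, (43)] makes the bracket equal to $F(2m\varphi_{i+1}-hZ_{i+1})/(m+l)$, which leaves (2).

Equation (2) is implicit. A *solution* is any sequence of errors that satisfies it.

## 3 Exact Discrete-time Error Kinematics

Consider the step from $(q,\varphi)$ at time $i$ to $(q^+,\varphi^+)$ at time $i+1$. We parametrize it by the increment

$$
s=(u,w)=\tfrac h2(\varphi+\varphi^+).
$$

Applying (1) to the pose and to its estimate, and using $\hat R=Q^{\mathrm T}R$, gives

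$$
Q^+=R_i\exp(A_i^\times)\exp\big((u-A_i)^\times\big)R_i^{\mathrm T}Q,\qquad
y^+=y+(Q-Q^+)^{\mathrm T}c_i+(Q^+)^{\mathrm T}R_{i+1}w. \tag{3}
$$

Thus $q^+$ is an explicit analytic function of $(q,s)$, and so is

$$
Z_i(q,s)=\begin{bmatrix}R_i^{\mathrm T}\big(k_p\operatorname{vex}(QK-KQ^{\mathrm T})+\kappa\,c_i\times Q(y+y^+)\big)\\ \kappa R_{i+1}^{\mathrm T}Q^+(y+y^+)\end{bmatrix}. \tag{4}
$$

The estimator (2) becomes

$$
h\varphi=\Big(1+\frac lm\Big)s+\frac{h^2}{2m}Z_i(q,s),\qquad
h\varphi^+=\Big(1-\frac lm\Big)s-\frac{h^2}{2m}Z_i(q,s). \tag{5}
$$

The translational part of the first equation reads

$$
\Big(1+\frac lm+\frac{\kappa h^2}{2m}\Big)w=hv-\frac{\kappa h^2}{2m}R_{i+1}^{\mathrm T}Q^+\big(2y+(Q-Q^+)^{\mathrm T}c_i\big). \tag{6}
$$

Since $Q^+$ does not depend on $w$, the current state and $u$ determine $w$ continuously.

## 4 A Strict Lyapunov Function for the Estimation Error

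**Assumption 1.** The eigenvalues $\lambda_1,\lambda_2,\lambda_3\ge0$ of $K$ are distinct, and $|\Omega_i|,|\nu_i|,|c_i|\le M$ for all $i$.

The condition on $K$ is the Morse property on which the proof in [3] relies. From now on, constants in $O(\cdot)$ depend only on the gains, $K$ and $M$.

We use the potential of [3] and its gradient with respect to the variations $\delta Q=\zeta^\times Q$, $\delta y=Q^{\mathrm T}\zeta'$:

$$
\mathcal U(q)=k_p\operatorname{tr}\big((I-Q)K\big)+\kappa|y|^2,\qquad
G(q)=\big(k_p\operatorname{vex}(QK-KQ^{\mathrm T}),\ 2\kappa Qy\big).
$$

The following fact is well known [4].

**Lemma 1.** *The function $\mathcal U$ is proper and has four critical points, all nondegenerate. One is the global minimum $q^*$. At each of the others the Hessian has a negative direction.*

*Proof.* Properness is clear. At a critical point, $y=0$ and $QK$ is symmetric, so $K^2=(QK)^{\mathrm T}QK=QK(QK)^{\mathrm T}=QK^2Q^{\mathrm T}$. Hence $Q$ is diagonal in an eigenbasis of $K$, and is either $I$ or one of three half-turns.

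The attitude Hessian there is $k_p(\operatorname{tr}(QK)I-QK)$. Its eigenvalues have the form $k_p(\pm\lambda_j\pm\lambda_k)$ with $j\ne k$, and so are nonzero. They are all positive at $I$. At a half-turn, one of them is $-k_p(\lambda_j+\lambda_k)$. ∎

Two observations connect $Z_i$ with $\mathcal U$. First,

$$
Z_i(q,0)=B_iG(q),\qquad B_i=\begin{bmatrix}R_i^{\mathrm T}&R_i^{\mathrm T}c_i^\times\\0&R_{i+1}^{\mathrm T}\end{bmatrix},\qquad B_i^{\pm1}=O(1),\quad B_{i+1}-B_i=O(h). \tag{7}
$$

Second, let $|s|\le1$. By (3) and (4), $\operatorname{dist}(q^+,q)=O(|s|)$, while $Z_i$ and its first derivatives are $O(1+|y|)$. The rotation $\exp(A^\times)\exp((u-A)^\times)$ equals $I$ for $u=0$ and $\exp(u^\times)$ for $A=0$. Therefore

$$
Q^+-Q=(R_iJu)^\times Q+O(|u|^2),\qquad J=I+O(h).
$$

Insert this in $\mathcal U$, using $|y^+|^2-|y|^2=(y+y^+)\cdot(y^+-y)$ and (3). The explicit terms add up to $(Ju,w)\cdot Z_i$, so

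$$
\mathcal U(q^+)-\mathcal U(q)=s\cdot Z_i+O\big(h|s||Z_i|+(1+|y|)|s|^2\big). \tag{8}
$$

If $Z_i$ were frozen, (2) would drive $\varphi$ to $-hZ_i/(2l)$ with contraction factor $\rho=(m-l)/(m+l)\in(-1,1)$. This suggests replacing $\varphi$ by

$$
z=\varphi+f_i(q),\qquad f_i(q)=\frac h{2l}Z_i(q,0).
$$

In the coordinates $x=(q,z)$, define

$$
V(x)=\mathcal U(q)+\frac{2l}{1-\rho^2}|z|^2 .
$$

This function does not depend on time. By Lemma 1 it is proper and has four nondegenerate critical points. Only $x^*=(q^*,0)$ is a local minimum.

Let $\varepsilon>0$ be small in terms of the gains, $K$ and $M$. Put $\delta=\varepsilon^3$, take $h\le\delta$, and consider the bounded open set

$$
\mathcal D=\{x:\ h|z|<\varepsilon,\ \ h^4V(x)<\varepsilon^4\}.
$$

On $\mathcal D$ we have $h^2(1+|y|)=O(\varepsilon^2)$, and hence $h|f_i|=O(\varepsilon^2)$ and $h|\varphi|=O(\varepsilon)$. Conversely,

$$
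h|\varphi|+h^2|y|=O(\delta)\quad\Longrightarrow\quad h|z|=O(\varepsilon^3),\ \ h^4V=O(\varepsilon^6)\quad\Longrightarrow\quad x\in\mathcal D. \tag{9}
$$

In particular, $\mathcal D$ contains the four critical points.

**Lemma 2.** *Each $x\in\mathcal D$ has exactly one successor $\Phi_i(x)$ at time $i$, and it lies in $\mathcal D$. The first two derivatives of $\Phi_i$ are bounded uniformly in $i$. There is $\mu>0$, depending on $h$ but not on $i$, such that*

$$
V(\Phi_i(x))\le V(x)-\mu|\nabla V(x)|^2,\qquad \operatorname{dist}(\Phi_i(x),x)\le\mu^{-1}|\nabla V(x)|. \tag{10}
$$

*Proof.* For any solution $s$ of the first equation in (5), equation (6) gives $w=O(\varepsilon)$. Then $Z_i=O(1+|y|)$, whatever $u$ is, and so $s=O(\varepsilon)$. On the unit ball, the map $s\mapsto(mh\varphi-\frac{h^2}2Z_i(q,s))/(m+l)$ has size $O(\varepsilon)$ and Lipschitz constant $O(\varepsilon^2)$. Hence $s$ exists and is unique. The implicit function theorem gives the derivative bounds, since the motion data range over a compact set.

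Write $f=f_i(q)$ and $N^2=|z|^2+|f|^2$. The derivative bound on $Z_i$ gives $hZ_i=2lf+O(\varepsilon|s|/h)$. By (5), $|s|/h=O(N+\varepsilon|s|/h)$, so $s=O(hN)$. Together with (7), this yields

$$
hZ_i=2lf+O(\varepsilon N),\qquad f_{i+1}(q^+)=f+O(\varepsilon N).
$$

Since $2l/(m+l)=1-\rho$, equation (2) now gives

$$
\varphi^+=\rho z-f+O(\varepsilon N),\qquad z^+=\rho z+O(\varepsilon N). \tag{11}
$$

The remainder in (8) is $O(\varepsilon N^2)$, and $s\cdot Z_i=\frac12(\varphi+\varphi^+)\cdot hZ_i$. Therefore

$$
\mathcal U(q^+)-\mathcal U(q)=lf\cdot\big((1+\rho)z-2f\big)+O(\varepsilon N^2)\le l|z|^2-l|f|^2+O(\varepsilon N^2).
$$

By (11), the second term of $V$ changes by $-2l|z|^2+O(\varepsilon N^2)$. Adding the two changes,

$$
V(x^+)-V(x)\le-lN^2+O(\varepsilon N^2)\le-\tfrac l2N^2 .
$$

Also $h|z^+|\le|\rho|\varepsilon+O(\varepsilon^2)<\varepsilon$, so $x^+\in\mathcal D$. Finally, $\operatorname{dist}(x^+,x)=O(N)$, and for fixed $h$ equation (7) shows that $N$ is comparable to $|\nabla V(x)|$. This proves (10). ∎

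## 5 Discrete-time Asymptotic Stability of the Pose Estimator

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $l\neq m$. There is $\delta>0$, depending only on the gains, $K$ and $M$, such that for $0<h\le\delta$ the estimator (2) has the following properties.*

1. *The zero error $(q^*,0)$ is exponentially stable, uniformly in the initial time.*
2. *There is a dense open set $\mathcal O\subset\mathrm{SE}(3)\times\mathbb R^6$, with null complement, such that every solution starting in $\mathcal O$ converges to the zero error, provided that*
$$
|u_i|=\tfrac h2|\omega_i+\omega_{i+1}|\le\delta\quad\text{for all } i. \tag{12}
$$
3. *From each point of $\mathcal B_h=\{h|\varphi|+h^2|y|<\delta\}$ there is exactly one solution. Without assuming (12), the domain of attraction of the zero error meets $\mathcal B_h$ in a dense open subset of full measure.*

*Proof.* **Convergence.** Along an orbit in $\mathcal D$, summing (10) shows that $\nabla V(x_i)\to0$, so the step lengths also tend to zero. The orbit is bounded and the critical set is finite. Hence the orbit converges to a single critical point.

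Near $x^*$, both $V$ and $|\nabla V|^2$ are comparable to $\operatorname{dist}(x,x^*)^2$. Thus $V$ decreases geometrically on a small sublevel set $\mathcal D_0=\{V<V_0\}\subset\mathcal D$. Since $f_i(q)=O(\operatorname{dist}(q,q^*))$, this proves part 1. It also shows that a solution converges to $x^*$ exactly when it enters the open set $\mathcal D_0$.

**The other equilibria attract a null set.** Take a chart centered at one of the other three critical points, and write $V(x)=V(0)+P(x)+o(|x|^2)$. The quadratic form $P$ is nondegenerate and takes a negative value. By (10), $\Phi_i(0)=0$. Substituting $x=td$ in (10) and letting $t\to0$ gives

$$
P\big(D\Phi_i(0)d\big)\le P(d)-\mu'|d|^2,
$$

with $\mu'>0$ independent of $i$. The second derivatives of the $\Phi_i$ are uniformly bounded. So on a small ball, independent of $i$,

$$
P\big(\Phi_i(x)-\Phi_i(x')\big)\le P(x-x').
$$

Let $\Sigma_n$ be the set of points whose orbit from time $n$ stays in this ball and tends to $0$. Along two such orbits, $P$ of the difference is nonincreasing and tends to zero. Hence $P(x-x')\ge0$ for all $x,x'\in\overline{\Sigma_n}$. A line in a direction where $P$ is negative therefore meets $\overline{\Sigma_n}$ at most once, and $\Sigma_n$ is null by Fubini's theorem.

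To return to time zero, note that (3) and (5) parametrize all steps at time $i$ by the analytic maps

$$
\pi_i^-(q,s)=(q,\varphi),\qquad \pi_i^+(q,s)=(q^+,\varphi^+).
$$

At $(q^*,0)$ the Jacobian of $(q^+,h\varphi^+)$ is

$$
\begin{bmatrix}I&O(1)\\O(h^2)&(1-l/m)I+O(h^2)\end{bmatrix},
$$

which is invertible because $l\ne m$ and $h$ is small. By analyticity, $\pi_i^+$ is a local diffeomorphism outside a null set. The predecessors of a null set $\Sigma$ form the set $\pi_i^-((\pi_i^+)^{-1}\Sigma)$, which is therefore null.

Pull each $\Sigma_n$ back $n$ times, and take the union over $n$ and the three critical points. We obtain a null set $\mathcal N$ such that

$$
\text{every solution that starts outside }\mathcal N\text{ and enters }\mathcal D\text{ converges to }x^*. \tag{13}
$$

Part 3 follows. Indeed, $\mathcal B_h\subset\mathcal D$ by (9), so (13) gives full measure and hence density. Entering $\mathcal D_0$ is an open condition on the initial state.

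**Solutions satisfying (12) enter $\mathcal D$.** Under (12),

$$
\hat R_{i+1}-\hat R_i=O(\delta),\qquad y_{i+1}-y_i=\hat R_{i+1}w_i+O(\delta).
$$

For $i\ge1$, put $r_i=\delta+|w_{i-1}|+|w_i|$. Equating the two expressions for $h\varphi_i$ in (5) gives $h^2(Z_{i-1}+Z_i)=O(r_i)$. The translational part of $Z_{i-1}+Z_i$ is $2\kappa(\hat R_i+\hat R_{i+1})^{\mathrm T}y_i+O(r_i)$, and $\hat R_i+\hat R_{i+1}$ has a bounded inverse. Hence $h^2|y_i|=O(r_i)$, and then $h|\varphi_i|=O(r_i)$ by (5). By (9), it suffices to find one index with $r_i=O(\delta)$.

For $E_i=\kappa|y_i|^2+\frac m2|v_i|^2$, equation (2) and Young's inequality give

$$
h^2(E_{i+1}-E_i)=-2l|w_i|^2+O(\delta r_i)\le-\tfrac{3l}2|w_i|^2+\tfrac l2|w_{i-1}|^2+O(\delta^2).
$$

Sum over $1\le i\le n$ and use $E_{n+1}\ge0$. For large $n$, the mean of $r_1^2,\dots,r_n^2$ is $O(\delta^2)$, so the required index exists.

Finally, let $\mathcal E$ be the set of initial states that have a solution satisfying (12) and never entering $\mathcal D_0$. By (13), $\mathcal E\subset\mathcal N$. By (6), a solution depends continuously on its initial state and on the $u_i$, which lie in a compact ball. A diagonal subsequence therefore shows that $\mathcal E$ is closed. Its complement $\mathcal O$ has the properties in part 2. ∎

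## 6 Examples

The first two examples satisfy the printed hypotheses of [3, Theorem 2] and contradict its conclusion. The third shows that, for every step size, the estimator can fail to define a map on the whole state space. Let $K=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, and let $e_1,e_2,e_3$ be the standard basis.

**Example 1 (the step size must be restricted).** Let the body rest at $R_i=I$, $b_i=\bar p$. The states $Q=\exp(\theta e_3^\times)$, $y=0$, $\varphi=(\omega e_3,0)$ form an invariant set. With $k=k_p(\lambda_1+\lambda_2)$, the dynamics on this set are

$$
\theta^+=\theta+\tfrac h2(\omega+\omega^+),\qquad (m+l)\omega^+=(m-l)\omega-hk\sin\theta .
$$

The Jacobian at the origin has determinant $(m-l+h^2k/2)/(m+l)$. If $h^2k>4l$, this exceeds one, and the zero error is unstable.

**Example 2 (the motion must be restricted).** For any $h$ and any gains, let $b_i=\bar p$ and $\Omega_i=(\pi/h)e_3$, with $R_0=I$. For every $y\perp e_3$, the sequence

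$$
Q_i=I,\qquad y_i=y,\qquad \omega_i=0,\qquad v_i=\frac{h\kappa}mR_{i+1}^{\mathrm T}y
$$

solves (5) with $s_i=0$. So there are solutions arbitrarily close to the zero error that do not converge to it. Since $u_i=0$, the approximation used in [3] is exact along them.

**Example 3 (uniqueness fails for very large errors).** Let the body rest at $R_i=I$ with $c_i=e_1$. Start from $q=q^*$, $\omega=0$, $v=te_1$, and seek $u=\theta e_3$. Put $\beta=\kappa h^2/(2(m+l))$ and $\tau=mht/(m+l)$. Equations (3)–(5) reduce to

$$
(1+\beta)y^+=e_1+(\tau-1)\exp(-\theta e_3^\times)e_1,\qquad \theta=\frac{\beta(\tau-1)}{1+\beta}\sin\theta .
$$

For any $h$ and all large $t$, there are three solutions with $|\theta|<\pi$.

## 7 Conclusions

Measuring the velocity error from its quasi-steady value gives a strict Lyapunov function for the exact pose estimator of [3]. Exponential stability and almost global convergence both follow from the resulting descent inequality. The smallness assumptions behind the original argument have been made explicit, and the examples show that they cannot simply be omitted. It remains open whether, for a fixed small step size, almost every solution converges when it starts outside $\mathcal B_h$ and violates (12).
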